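\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\osc}{\mathrm{osc}}
\newcommand{\diag}{\mathrm{diag}}

\title{Sparse or Stationary: \\ Warm-Started Data Reweighting with Fast Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Warm-started bilevel methods learn the $p$ parameters of a model together with one weight for each of its $n$ training samples.
Ivanova and Ablin argued that fast weight updates produce sparse weights, but their theorem assumes that the weights contract to a limit when the parameters are frozen.
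We prove sparsity with no such assumption, with rates that are uniform in time, for both the algorithm and its flow.
For generic data, at most times, either the test gradient is small or $2p-1$ samples carry nearly all the weight.
The number $2p-1$ is optimal.
For random data, a step-size ratio polynomial in the problem parameters already leaves only $O(p\log n)$ samples.
We also show that the limit dynamics has memory, and that in mean estimation sparsity ends at a sharp time.
\end{abstract}

\section{Introduction}
A training set is often a poor match for the data on which a model will be tested.
\emph{Data reweighting} corrects the mismatch by learning how much each training sample should count~\cite{franceschi,ren}.
This is a bilevel problem, and scalable solvers for it are \emph{warm-started}: they alternate a step on the parameters with a step on the weights.
Convergence guarantees for these solvers require the outer step to be small enough compared with the inner one~\cite{arbel,dagreou,zhou}.

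Ivanova and Ablin~\cite{ivanova} studied the opposite regime, in which the weights are fast, and observed that few samples survive.
Their main theorem says that, on a bounded time interval, the parameters follow a gradient flow whose weights are the limit of the weight dynamics at frozen parameters.
Such a limit typically has at most $p$ non-zero entries.
The theorem assumes that this limit exists, is Lipschitz in the parameters, and attracts the weights at a uniform exponential rate.
More recently, Das et al.~\cite{das} gave a quadratic problem on which greedy updates select the wrong domain, and Du et al.~\cite{du} described how competition between samples concentrates the weights.
We know of no earlier bound on the number of surviving samples that holds for the joint dynamics without assumptions on its behavior.

We give such a bound.
The starting point is that the log-weights move along a time integral of the preconditioned test gradient.
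This integral grows linearly over short intervals, however the weights oscillate.
Samples can therefore share the weight for long only if their gradients lie near a common hyperplane.

\textbf{Contributions and paper organization}~Section~\ref{sec:problem} recalls the method, and shows on an example that the limit equation of~\cite{ivanova} fails once its hypotheses are dropped.
Section~\ref{sec:main} contains the main result, Theorem~\ref{thm:main}: \textbf{away from stationary points of the test loss, the weights concentrate on $2p-1$ samples}.
When the test optimum is out of reach, the parameters track the corresponding sparse training \textbf{at all times}.
We then obtain \textbf{polynomial constants} for random data and derive the correct limit equation.
Section~\ref{sec:examples} shows that \textbf{$2p-1$ cannot be lowered} and that the exception for stationary points is needed.
Proofs are in the appendix.

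\textbf{Notation:} $\Delta_n$ is the probability simplex and $\mathbb{S}^{p-1}$ is the unit sphere of $\R^p$.
For $w\in\Delta_n$, the \emph{tail} $\tau_k(w)$ is the total mass outside the $k$ largest entries, so that $\tau_k(w)=0$ exactly when $w$ is $k$-sparse.
Unmarked norms are Euclidean or operator norms.
Positive constants $c,C$ may change from line to line and never depend on the step sizes or on time.
We write $a\asymp b$ for $cb\le a\le Cb$.

\section{Warm-started reweighting with fast weights}
\label{sec:problem}
Let $\ell_i(\theta)=\ell(\theta;x_i)$ be the loss of the $i$-th of $n\ge2$ training samples, let $g_i=\nabla\ell_i$, and let $F$ be the test loss.
The bilevel problem is
\[
\min_{w\in\Delta_n}h(w):=F(\theta^*(w)),\qquad
\theta^*(w)=\arg\min_{\theta\in\R^p} G(\theta,w),\qquad G(\theta,w)=\sum_{i=1}^n w_i\ell_i(\theta).
\]
The following assumption is in force throughout.
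\begin{assumption}
\label{ass:basic}
The $\ell_i$ are $C^3$ and $\mu$-strongly convex with $\mu>0$, and $F$ is $C^2$.
\end{assumption}
We fix a closed ball $K$ centered at $0$, of radius $R\ge\max_i\|g_i(0)\|/\mu$.
It contains every $\theta^*(w)$.
We let $L\ge1$ be an upper bound on $\|g_i\|$, $\|\nabla^2\ell_i\|$, $\|\nabla F\|$ and $\|\nabla^2F\|$ over $K$.
Trajectories start from $\theta^0\in K$ and from a vector $w^0\in\Delta_n$ with positive entries.

\subsection{The algorithm and its flow}
The warm-started method of~\cite{ivanova} replaces $\nabla h(w)$ by the vector $\Psi(\theta,w)$, where
\[
\Psi(\theta,w)_i=-\langle g_i(\theta),v(\theta,w)\rangle,\qquad
v(\theta,w)=[\nabla^2_{\theta\theta}G(\theta,w)]^{-1}\nabla F(\theta).
\]
With step sizes $\rho$ and $\eta$, and $\nabla G$ the gradient in $\theta$, it iterates
\begin{equation}
\label{eq:algo}
\theta^{k+1}=\theta^k-\rho\nabla G(\theta^k,w^k),\qquad
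w_i^{k+1}\propto w_i^k\exp(-\eta\Psi(\theta^k,w^k)_i).
\end{equation}
Its continuous version, with $P(w)=\diag(w)-ww^T$, is
\begin{equation}
\label{eq:flow}
\dot\theta=-\alpha\nabla G(\theta,w),\qquad \dot w=-\beta P(w)\Psi(\theta,w).
\end{equation}
We treat both at once, on the time scale of the parameters.
\begin{itemize}
\item For the flow, we rescale time so that $\alpha=1$, and set $\eps=\alpha/\beta$ and $\rho=0$. The time set is $\T=[0,\infty)$ with Lebesgue measure.
\item For the algorithm, we place iterate $k$ at time $k\rho$ and set $\eps=\rho/\eta$. The time set is $\T=\rho\mathbb{N}$ with mass $\rho$ at each point.
\end{itemize}
We write $\int_s^t$ for the integral over $\T\cap[s,t)$.
In both cases,
\begin{equation}
\label{eq:common}
\theta(t)=\theta^0-\int_0^t\nabla G(\theta,w),\qquad
w_i(t)=w_i^0\,e^{(S_i(t)-b(t))/\eps},\qquad
S_i(t)=\int_0^t\langle g_i(\theta),v\rangle,
\end{equation}
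where $b(t)$ normalizes the weights.
We call $S_i$ the \emph{score} of sample $i$.
The small parameter of this paper is
\[
\delta=\eps+\rho,
\]
and we always assume $\delta\le1/(2L)$.
The outer step $\eta$ may be arbitrarily large.

\subsection{The frozen-parameter prediction}
Assumption~2 of~\cite{ivanova} asks that, at fixed $\theta$, the weight flow converge to a limit $\Omega(\theta,w^0)$.
Their Theorem~2 states that, as $\eps\to0$, the parameters converge on bounded intervals to the solution of
\begin{equation}
\label{eq:frozen}
\dot\theta=-\nabla G(\theta,\Omega(\theta,w^0)).
\end{equation}
It further assumes that $\Omega$ is Lipschitz and that, for some $\nu>0$ and all $\theta,w$,
\[
\langle P(w)\Psi(\theta,w),w-\Omega(\theta,w^0)\rangle\ge\nu\|w-\Omega(\theta,w^0)\|^2.
\]
This inequality cannot hold on the whole simplex: $P$ vanishes at every vertex, so every vertex would equal $\Omega(\theta,w^0)$.
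One might hope that~\eqref{eq:frozen} remains valid under their Assumption~2 alone.
It does not.

\subsection{A toy example}
\label{subsec:toy}
Take $p=1$, two losses $\frac12(\theta\pm1)^2$, $F(\theta)=\frac12\theta^2$, $\theta^0=1$ and uniform $w^0$.
The frozen flow converges for every $\theta$, and~\eqref{eq:frozen} reads $\dot\theta=-\theta-\mathrm{sign}(\theta)$.
Its solution $\max(2e^{-t}-1,0)$ stops at the optimum at time $\log2$.
By~\eqref{eq:common}, the actual flow is
\[
\dot\theta=-\theta-\tanh\Big(\frac1\eps\int_0^t\theta\Big).
\]
Since $\tanh\le1$, we have $\theta(t)\ge2e^{-t}-1$, so $\int_0^t\theta\ge2-2e^{-t}-t>0$ on $(0,3/2]$.
Dominated convergence gives $\theta(t)\to2e^{-t}-1$ on $[0,3/2]$ as $\eps\to0$.
At $t=3/2$ this limit is below $-1/2$, whereas~\eqref{eq:frozen} predicts $0$.
A sample that has fallen behind must recover its whole score deficit before it regains weight, and the time this takes does not vanish with $\eps$.

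\section{Sparsity of the joint dynamics}
\label{sec:main}

\subsection{Gradients in general position}
For a set $A$ of samples and $e\in\R^p$, let
\[
\osc_A(\theta,e)=\max_{i,j\in A}\langle g_i(\theta)-g_j(\theta),e\rangle,\qquad
\sigma_A(\theta)=\min_{\|e\|=1}\osc_A(\theta,e),\qquad
\sigma_k=\min_{|A|=k+1}\sigma_A.
\]
Thus $\sigma_k(\theta)$ is the width of the thinnest slab that contains $k+1$ gradients.
At a typical fixed $\theta$, a hyperplane contains at most $p$ gradients, which is the count behind~\cite[Propositions~7 and~8]{ivanova}.
A trajectory may select atypical parameters, so we need a condition that covers all $\theta$.
A pair made of $\theta$ and a hyperplane has $2p$ degrees of freedom.

\begin{definition}
\label{def:gp}
For $(\theta,e,y)\in\R^p\times\mathbb{S}^{p-1}\times\R$, let $\Phi_A(\theta,e,y)=(\langle g_i(\theta),e\rangle-y)_{i\in A}$.
The data are in \emph{general position} if $\Phi_A$ has no zero when $|A|=2p+1$, and if, when $|A|=2p$, every zero of $\Phi_A$ has $y\neq0$ and an invertible differential.
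\end{definition}

\begin{proposition}
\label{prop:generic}
General position holds
\begin{enumerate}
\item[(i)] for the losses $\ell_i(\theta)+\langle a_i,\theta\rangle$, for almost every $(a_1,\dots,a_n)$;
\item[(ii)] for ridge regression, $\ell_i(\theta)=\frac12(\langle d_i,\theta\rangle-y_i)^2+\frac\mu2\|\theta\|^2$, for almost every dataset $(d_i,y_i)_{i\le n}$.
\end{enumerate}
\end{proposition}

\subsection{Sparse or stationary}
Let $\hat w(t)$ be obtained from $w(t)$ by keeping its $2p-1$ largest entries, with ties broken by index, and renormalizing.
Let $\hat\theta$ be the model trained with these sparse weights:
\[
\hat\theta(t)=\theta^0-\int_0^t\nabla G(\hat\theta,\hat w).
\]

\begin{theorem}
\label{thm:main}
The following bounds hold for the algorithm~\eqref{eq:algo} and the flow~\eqref{eq:flow}, for every initialization and every $t\in\T$.
The constant $C$ depends only on the losses and on $K,\mu,L$.
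\begin{enumerate}
\item[(a)] For any data and any $1\le k<n$,
\[
\int_t^{t+1}\sigma_k(\theta)^2\,\|\nabla F(\theta)\|^2\,\tau_k(w)\le C\delta.
\]
\item[(b)] For data in general position,
\[
\int_t^{t+1}\|\nabla F(\theta)\|^2\tau_{2p}(w)\le C\delta,\qquad
\int_t^{t+1}\|\nabla F(\theta)\|^2\tau_{2p-1}(w)\le C\sqrt\delta\,\log\frac1\delta.
\]
\item[(c)] For data in general position, if $F$ is strongly convex and $\min h>\min F$, then
\[
\int_t^{t+1}\tau_{2p-1}(w)+\|\theta(t)-\hat\theta(t)\|\le C\delta^{1/3}\log\frac1\delta.
\]
\end{enumerate}
\end{theorem}

Part (a) with $k=p$ gives the valid form of the $p$-sparsity prediction: it holds at most times, away from the stationary points of $F$ and from the set where $p+1$ gradients are affinely dependent.
Part (b) also covers trajectories that stay on the latter set.
Part (c) is the counterpart of~\cite[Theorem~2]{ivanova}.
It makes no assumption on the frozen flow, has a rate, and has no time horizon.
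Its condition $\min h>\min F$ says that no reweighting attains the test optimum.

The order $\delta$ in (a) is optimal.
Indeed, by~\eqref{eq:common}, uniform initial weights stay within a constant factor of $1/n$ during a set of times of measure at least $c\delta$.

\subsection{Polynomial constants for random data}
The constant of Theorem~\ref{thm:main} involves a sum over subsets of samples, and our bound on it is exponential in $p$.
For random data we avoid this sum, at the price of a logarithmic factor in the sparsity.

\begin{theorem}
\label{thm:random}
Let the training samples be independent, and let $\mu,R,L$ be deterministic constants that are valid almost surely.
Let $B\ge\max(n,p,L,R,1/\mu)$ be an integer such that
\begin{equation}
\label{eq:smallball}
\mathbb{P}\big(|\langle g_i(\theta),e\rangle-y|\le s\big)\le B\sqrt s
\qquad\text{for all } i,\ \theta\in K,\ e\in\mathbb{S}^{p-1},\ y\in\R,\ s>0.
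\end{equation}
Set $k=\lfloor25p(1+\log n)\rfloor$.
With probability at least $1-B^{-28}$, simultaneously for all step sizes, all initializations and all $t\in\T$,
\[
\int_t^{t+1}\|\nabla F(\theta)\|^2\,\tau_k(w)\le B^{C_0}\delta,
\]
where $C_0$ is a universal constant.
\end{theorem}

This applies to ridge regression with bounded data, when each $\langle d_i,e\rangle$ and the law of $y_i$ given $d_i$ have densities at most $B/4$.
To check~\eqref{eq:smallball}, split according to whether $|\langle d_i,e\rangle|\le\sqrt s$.

The proofs of Theorems~\ref{thm:main} and~\ref{thm:random} use only that $v=M_t\nabla F(\theta)$ for symmetric matrices $M_t$ with $I/L\preceq M_t\preceq I/\mu$.
They therefore cover positive definite approximations of the inverse Hessian.
Taking $\mu\le1$, they cover $M_t=I$, which is full-batch gradient alignment in the spirit of~\cite{fan}.

\subsection{The limit dynamics}
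The equation that replaces~\eqref{eq:frozen} keeps the scores as state variables, and trains on the samples with the best score.

\begin{theorem}
\label{thm:limit}
Fix $(\theta^0,w^0)$.
Every sequence of trajectories with $\delta\to0$, extended as step functions in the discrete case, has a subsequence along which $(\theta,S)$ converges locally uniformly to a Lipschitz limit.
For such a limit, let $A(t)=\arg\max_iS_i(t)$.
For almost every $t$, there is a probability measure $\pi_t$ on the weights supported in $A(t)$ such that
\begin{equation}
\label{eq:limit}
\dot\theta=-\nabla G\Big(\theta,\int w\,d\pi_t(w)\Big),\qquad
\dot S=-\int\Psi(\theta,w)\,d\pi_t(w).
\end{equation}
For data in general position and almost every $t$, either $\nabla F(\theta(t))=0$ or $|A(t)|\le2p-1$.
\end{theorem}

The measure $\pi_t$ records the fast oscillations of the weights, if there are any.
On an interval where a single sample $i$ leads, the first equation is just $\dot\theta=-g_i(\theta)$.

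\section{Two examples}
\label{sec:examples}

\subsection{The number $2p-1$ is optimal}
\begin{theorem}
\label{thm:sharp}
Let $p\ge2$ and $n\ge2p-1$.
Among problems with strongly convex quadratic $\ell_i$ and $F$, there is a non-empty open set on which $\min h>\min F$ and the flow~\eqref{eq:flow} has a stationary point, independent of $\eps$, with $\nabla F\ne0$ and $2p-1$ weights larger than $1/(2p)$.
If $p$ is odd, this point is locally exponentially stable for all sufficiently small $\eps$.
\end{theorem}

By Proposition~\ref{prop:generic}, this open set contains problems in general position.
Hence, with $\tau_{2p-2}$ in place of $\tau_{2p-1}$, the integrals in Theorem~\ref{thm:main}(b) and (c) admit no bound that vanishes with $\delta$.
In particular, the count $p$ obtained at frozen parameters is false for the joint dynamics.

\subsection{Mean estimation: sparsity ends at a sharp time}
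We now turn to a problem in which the test optimum can be reached.
Let $\ell_i(\theta)=\frac12\|\theta-x_i\|^2$ and $F(\theta)=\frac12\|\theta\|^2$, so that the test mean is the origin.

\begin{theorem}
\label{thm:mean}
Assume that $0$ is interior to the convex hull of the $x_i$, that no hyperplane contains $p+1$ of them, and that $\theta^0\neq0$.
Let $t_\eps=\frac32\log(1/\eps)$.
There are constants $c,C$, depending on the data and the initialization, such that for all small $\eps$ the flow satisfies:
\begin{enumerate}
\item[(i)] $\int_t^{t+1}\tau_p(w)\le Ce^{-\frac23(t_\eps-t)}$ for all $t\ge0$;
\item[(ii)] $\min_iw_i(t)\ge c$ for all $t\ge t_\eps$;
\item[(iii)] as $t\to\infty$, $\theta(t)\to0$ and $w(t)$ tends to the minimizer of $\mathrm{KL}(w\|w^0)$ subject to $\sum_iw_ix_i=0$.
\end{enumerate}
\end{theorem}

The weights pass from $p$-sparse to fully dense within a bounded window around $t_\eps$.
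From uniform $w^0$, they end at the optimal weights of largest entropy.
So the factor $\|\nabla F\|^2$ in Theorem~\ref{thm:main}(b) cannot be deleted, nor can the condition $\min h>\min F$ in (c).

\section*{Discussion \& Conclusion}
Fast warm-started reweighting is sparse whether or not its weights would settle at frozen parameters.
This confirms the phenomenon found in~\cite{ivanova} and changes its description in three ways.
The limit depends on accumulated scores, the optimal count is $2p-1$, and sparsity can be transient when the test optimum is reachable.

Several of our tools come from elsewhere.
Comparing log-ratios to limit coexistence is the classical proof of competitive exclusion~\cite{hofbauer}.
Passing to the limit in rescaled log-weights is the Hopf--Cole method of adaptive dynamics~\cite{barles}.
It also underlies the limits of mirror flows in~\cite{pesme,berthier}, which concern a fixed quadratic objective, whereas our field is coupled to $\theta$ and need not be a gradient.
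The counting in Theorem~\ref{thm:random} is inspired by agreement hypergraphs in list decoding~\cite{alrabiah}.
Theorem~\ref{thm:mean} reduces the flow to a heavy ball with friction~\cite{attouch} and uses the virial identity of mechanics; its limit is an $I$-projection~\cite{csiszar}.

We do not claim that the exponents $1/2$ and $1/3$ in Theorem~\ref{thm:main} are optimal, or that solutions of~\eqref{eq:limit} are unique.
Mini-batch noise is not covered by our analysis.

\begin{thebibliography}{99}
\bibitem{alrabiah} O.~Alrabiah, V.~Guruswami, and R.~Li. Randomly punctured Reed--Solomon codes achieve list-decoding capacity over linear-sized fields. In \emph{STOC}, 2024.
\bibitem{arbel} M.~Arbel and J.~Mairal. Amortized implicit differentiation for stochastic bilevel optimization. arXiv:2111.14580, 2021.
\bibitem{attouch} H.~Attouch, X.~Goudou, and P.~Redont. The heavy ball with friction method, I. \emph{Communications in Contemporary Mathematics}, 2(1):1--34, 2000.
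\bibitem{barles} G.~Barles, S.~Mirrahimi, and B.~Perthame. Concentration in Lotka--Volterra parabolic or integral equations: a general convergence result. arXiv:0903.4952, 2009.
\bibitem{berthier} R.~Berthier and L.~Pillaud-Vivien. Incremental learning in mirror flows. arXiv:2606.23198, 2026.
\bibitem{csiszar} I.~Csisz\'ar. $I$-divergence geometry of probability distributions and minimization problems. \emph{Annals of Probability}, 3(1):146--158, 1975.
\bibitem{dagreou} M.~Dagr\'eou, P.~Ablin, S.~Vaiter, and T.~Moreau. A framework for bilevel optimization that enables stochastic and global variance reduction algorithms. In \emph{NeurIPS}, 2022.
\bibitem{das} R.~Das, N.~Patel, M.~Razaviyayn, and V.~Mirrokni. Less is more: convergence benefits of fewer data weight updates over longer horizon. arXiv:2602.19510, 2026.
\bibitem{du} Z.~Du, J.~Zhao, and B.~A. Li. On the difficulty of learning a meta-network for training data selection. arXiv:2606.00571, 2026.
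\bibitem{fan} S.~Fan, D.~Grangier, and P.~Ablin. Dynamic gradient alignment for online data mixing. arXiv:2410.02498, 2024.
\bibitem{franceschi} L.~Franceschi, M.~Donini, P.~Frasconi, and M.~Pontil. Forward and reverse gradient-based hyperparameter optimization. In \emph{ICML}, 2017.
\bibitem{hirsch} M.~W. Hirsch. \emph{Differential Topology}. Springer, 1976.
\bibitem{hofbauer} J.~Hofbauer and K.~Sigmund. \emph{Evolutionary Games and Population Dynamics}. Cambridge University Press, 1998.
\bibitem{ivanova} A.~Ivanova and P.~Ablin. A challenge in reweighting data with bilevel optimization. arXiv:2310.17386, 2023.
\bibitem{pesme} S.~Pesme and N.~Flammarion. Saddle-to-saddle dynamics in diagonal linear networks. In \emph{NeurIPS}, 2023.
\bibitem{ren} M.~Ren, W.~Zeng, B.~Yang, and R.~Urtasun. Learning to reweight examples for robust deep learning. In \emph{ICML}, 2018.
\bibitem{zhou} Y.~Zhou, J.~Shu, L.~Luo, J.~Liu, D.~Meng, G.~Dai, and H.~Ye. Sharper analysis of single-loop methods for bilevel optimization. arXiv:2607.10263, 2026.
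\end{thebibliography}

\appendix
\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:generic}}
We use parametric transversality~\cite[Chapter~3]{hirsch} in the following form.
Let $\Phi:\mathcal M\times U\to\R^N$ be $C^1$, with $\mathcal M$ a manifold of dimension at most $N$ and $U$ an open Euclidean set.
If $0$ is a regular value of $\Phi$, then it is a regular value of $\Phi(\cdot,a)$ for almost every $a\in U$.
This is Sard's theorem for the projection $\Phi^{-1}(0)\to U$.
When $\dim\mathcal M<N$, the conclusion means that $\Phi(\cdot,a)$ has no zero.

Apply this to $\Phi_A$, for $|A|\in\{2p,2p+1\}$, on $\R^p\times\mathbb{S}^{p-1}\times\R$ and on its submanifold $\{y=0\}$.
These have dimensions $2p$ and $2p-1$.
General position follows once the derivative of $\Phi_A$ in the data is onto at every zero.

In case (i) this holds because the $i$-th entry has gradient $e$ in $a_i$ and does not depend on the other $a_j$.
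In case (ii), let $U$ be the open set of full measure on which any $p$ of the $d_i$ are linearly independent and any $p+1$ of the $(d_i,y_i)$ are linearly independent.
At a zero, the products $\langle d_i,e\rangle(\langle d_i,\theta\rangle-y_i)$ have a common value for $i\in A$.
The first factor vanishes for at most $p-1$ indices and the second for at most $p$.
As $|A|\ge2p$, the common value is not zero.
So the derivative in $(y_i)_{i\in A}$, which is $-\diag(\langle d_i,e\rangle)$, is invertible.
\qed

\subsection{Proof of Theorem~\ref{thm:main}}
\paragraph{Preliminaries.}
For $\theta\in K$ we can write $\nabla G(\theta,w)=\nabla G(0,w)+H\theta$ with $\mu I\preceq H\preceq LI$ and $\|\nabla G(0,w)\|\le\mu R$.
Hence $\|\theta-\rho\nabla G\|\le(1-\rho\mu)\|\theta\|+\rho\mu R\le R$.
Likewise, $\langle\nabla G,\theta\rangle\ge0$ whenever $\|\theta\|\ge R$.
So $\theta$ and $\hat\theta$ stay in $K$.
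Consequently $\theta(t)$ is $L$-Lipschitz, and $g_i(\theta(t))$, $\nabla F(\theta(t))$ and $f(t):=\|\nabla F(\theta(t))\|$ are $L^2$-Lipschitz.

We write $|E|$ for the measure of $E\subset\T$; note that $|E|\le\mathrm{diam}(E)+\rho$.
Let $m_A=\min_{i\in A}w_i$.
Adding each remaining index in turn to the $k$ largest ones shows that
\begin{equation}
\label{eq:tail}
\tau_k(w)\le\sum_{|A|=k+1}m_A.
\end{equation}

Set $\gamma=\mu/(4L)$ and $C_1=2L^2/\gamma$, and let $0<\kappa\le\gamma/L^2$.
For $s_0\in\T$ with $r:=f(s_0)>0$, the \emph{window} at $s_0$ is $J=\T\cap[s_0,s_0+\kappa r]$.
Its diameter is at most $\kappa L\le1/4$, and $f\le2r$ on it.
For $s<t$ in $J$, let $V_{st}=\int_s^tv$ and $e_{st}=V_{st}/\|V_{st}\|$.
Let $e_0=\nabla F(\theta(s_0))/r$.

\begin{lemma}
\label{lem:window}
On $J$ we have $\|v\|\le2r/\mu$.
For $s'\le s<t$ in $J$ and every $i$,
\begin{gather}
\|V_{st}\|\ge\frac{r(t-s)}{2L},\qquad \langle e_{st},e_0\rangle\ge\gamma,\label{eq:cone}\\
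\Big|\eps\log\frac{w_i(t)}{w_i(s)}+b(t)-b(s)-\langle g_i(\theta(s')),V_{st}\rangle\Big|\le\frac{C_1}2(t-s')\|V_{st}\|.\label{eq:single}
\end{gather}
\end{lemma}
\begin{proof}
On $J$ we have $\|\nabla F(\theta)-re_0\|\le\gamma r$.
Thus $\|v\|\le2r/\mu$ and $\langle v,e_0\rangle\ge r/L-\gamma r/\mu\ge r/(2L)$, whatever the weights.
Integration gives~\eqref{eq:cone} and $\int_s^t\|v\|\le\|V_{st}\|/\gamma$.
By~\eqref{eq:common}, the left side of~\eqref{eq:single} equals $|\int_s^t\langle g_i(\theta)-g_i(\theta(s')),v\rangle|$, which is at most $L^2(t-s')\int_s^t\|v\|$.
\end{proof}

Subtracting two instances of~\eqref{eq:single} gives
\begin{equation}
\label{eq:pair}
\Big|\eps\log\frac{w_j(t)w_i(s)}{w_i(t)w_j(s)}-\langle(g_j-g_i)(\theta(s')),V_{st}\rangle\Big|\le C_1(t-s')\|V_{st}\|.
\end{equation}
For a set $A$ and an integer $a\ge1$, define
\[
E=\{t\in J: m_A(t)\ge e^{-a}\},\qquad \lambda=\frac{4La\eps}r+\rho.
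\]
Since $r\le L$, we have $\delta\le\lambda\le4La\delta/r$.
If $s,t\in E$ and $i,j\in A$, the logarithm in~\eqref{eq:pair} is at most $2a$.
With~\eqref{eq:cone}, this yields
\begin{equation}
\label{eq:key}
\sigma_A(\theta(s'))\le\osc_A(\theta(s'),e_{st})\le\frac\lambda{t-s}+C_1(t-s')
\qquad(s<t\text{ in }E,\ s'\le s\text{ in }J).
\end{equation}
We pass from level sets to integrals with the inequality
\begin{equation}
\label{eq:layer}
\int m\le\sum_{a\ge1}e^{1-a}\,|\{m\ge e^{-a}\}|\qquad\text{for }0\le m\le1,
\end{equation}
and from windows to unit intervals with the next lemma.

\begin{lemma}
\label{lem:sum}
Let $q:\T\to[0,L]$ be $2L^2$-Lipschitz and let $0\le\psi\le X_1q$.
Assume that the integral of $\psi$ over $\T\cap[s,s+\kappa q(s)]$ is at most $X_2q(s)$ whenever $q(s)>0$.
Then $\int_t^{t+1}\psi\le(4X_1\delta+2X_2)/\kappa$.
\end{lemma}
\begin{proof}
Let $s_1=t$, and let $s_{j+1}$ be the first point of $\T$ that is at least $s_j+\max(\kappa q(s_j),\delta)$.
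The \emph{pieces} $\T\cap[s_j,s_{j+1})$ with $s_j<t+1$ cover $\T\cap[t,t+1)$ and have total measure at most $2$.
If $\kappa q(s_j)\ge\delta$, the mean of $\psi$ on the piece is at most $X_2/\kappa$.
Otherwise $q\le\delta/\kappa+2L^2\delta\le2\delta/\kappa$ on the piece, and $\psi\le2X_1\delta/\kappa$ there.
\end{proof}

\paragraph{Part (a).}
Fix $A$, and take $\kappa=1/(2C_1)$ and $q=\min(f,\sigma_A(\theta))$.
Suppose $q(s_0)>0$, and set $\sigma=\sigma_A(\theta(s_0))$ and $J'=\T\cap[s_0,s_0+\kappa q(s_0)]\subset J$.
For $s<t$ in $E\cap J'$, inequality~\eqref{eq:key} with $s'=s_0$ gives $\sigma\le\lambda/(t-s)+\sigma/2$.
Hence $|E\cap J'|\le2\lambda/\sigma+\rho\le Ca\delta/(r\sigma)$.
On $J'$ we have $f\le2r$ and $\sigma_A\le2\sigma$, so~\eqref{eq:layer} gives
\[
\int_{J'}\sigma_A^2f^2m_A\le C\delta r\sigma\le C\delta\,q(s_0).
\]
Also $\sigma_A^2f^2m_A\le Cq$ everywhere.
Lemma~\ref{lem:sum} and~\eqref{eq:tail} prove (a).

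\paragraph{Part (b).}
We first make general position quantitative.

\begin{lemma}
\label{lem:gp}
For data in general position there is $c_1>0$ such that, on $K$:
\begin{enumerate}
\item[(i)] if $|A|=2p+1$, then $\sigma_A\ge c_1$;
\item[(ii)] if $|A|=2p$, then $Z_A=\{\theta\in K:\sigma_A(\theta)=0\}$ is finite, and $\sigma_A(\theta)\ge c_1\min(1,\mathrm{dist}(\theta,Z_A))$;
\item[(iii)] if $|A|=2p$ and $\sigma_A(\theta)\le c_1$, some unit vector $\bar e$ satisfies $\langle g_i(\theta),\bar e\rangle\ge c_1$ for all $i\in A$.
\end{enumerate}
\end{lemma}
\begin{proof}
Claim (i) follows from compactness.
For (ii), the zeros of $\Phi_A$ in $K\times\mathbb{S}^{p-1}\times[-L,L]$ are isolated, hence finite in number.
Near each of them, $\|\Phi_A\|_\infty$ is at least a constant times the distance to it.
Elsewhere it is bounded below.
It remains to note that $\|\Phi_A(\theta,e,y)\|_\infty\le\osc_A(\theta,e)$ for $y=\langle g_i(\theta),e\rangle$ with $i\in A$.
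If (iii) failed for arbitrarily small $c_1$, the counterexamples would accumulate at a point $\theta$ with $\Phi_A(\theta,e,y)=0$ for some $e,y$.
Since $y\neq0$, the vector $\bar e=\mathrm{sign}(y)e$ works near $\theta$, a contradiction.
\end{proof}

The first bound of (b) follows from (a) and Lemma~\ref{lem:gp}(i).
For the second, choose $\kappa\le\gamma/L^2$ with $C_1\kappa L\le c_1\gamma/4$.
We claim that, for $|A|=2p$,
\begin{equation}
\label{eq:claim}
|E|\le C\sqrt\lambda\,\log(1/\delta).
\end{equation}
We may assume $\lambda\le1$ and $E\ne\emptyset$.
If $\sigma_A(\theta(s_0))>c_1$, then~\eqref{eq:key} gives $|E|\le C\lambda$ as in part (a).
Otherwise, Lemma~\ref{lem:gp}(iii) and the choice of $\kappa$ give a unit vector $\bar e$ with $\langle g_i(\theta(t)),\bar e\rangle\ge c_1/2$ for all $i\in A$ and $t\in J$.
Call a subinterval of $J$ \emph{clean} if $\sum_{j\notin A}w_j\le c_2:=c_1/(8L)$ throughout it.
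On a clean interval, $\langle\nabla G(\theta,w),\bar e\rangle\ge c_1/4$.

\emph{Step 1: $|E\cap I|\le C\sqrt\lambda$ for every clean interval $I$.}
On $I$, the function $-\langle\theta(t),\bar e\rangle$ increases at speed at least $c_1/4$.
Extend it to a continuous function on $\R$ with the same property.
For $z\in Z_A$, let $t_z$ be the time at which the extension equals $-\langle z,\bar e\rangle$.
Then $\|\theta(s)-z\|\ge c_1|s-t_z|/4$ on $I$.
By Lemma~\ref{lem:gp}(ii), there is $c_3>0$ such that
\[
\sigma_A(\theta(s))\ge c_3d(s)\ \text{ on } I,\qquad d(s):=\min\big(1,\min_{z\in Z_A}|s-t_z|\big).
\]
For $0<u\le1$, the set $I_u=\{s\in I:u\le d(s)\le2u\}$ is covered by at most $C$ intervals of length $c_3u/(2C_1)$.
If $s<t$ lie in $E\cap I_u$ and in one of these intervals, then~\eqref{eq:key} with $s'=s$ gives $t-s\le2\lambda/(c_3u)$.
Thus $|E\cap I_u|\le C\lambda/u$.
Sum over $u=2^j\sqrt\lambda\le1$ with $j\ge0$, and add $|\{s\in I:d(s)<\sqrt\lambda\}|\le C\sqrt\lambda$.

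\emph{Step 2: points of $E$ far from its ends have clean neighborhoods.}
Let $t_-=\min E$, $t_+=\max E$ and $D(t)=\min(t-t_-,t_+-t)$.
We show that there are $C_2,c_4>0$ such that $J\cap[t-c_4D(t),t+c_4D(t)]$ is clean whenever $t\in E$ and $D(t)\ge C_2\lambda$.

Take $C_2\ge4/(c_1\gamma)$, and let $e$ range over the segment joining $e_{t_-t}$ to $e_{tt_+}$.
By~\eqref{eq:key} and convexity, $\osc_A(\theta(s_0),e)\le c_1\gamma/2$.
By~\eqref{eq:cone}, $\|e\|\ge\gamma$.
Fix $i\in A$ and $j\notin A$.
Lemma~\ref{lem:gp}(i) gives $\osc_{A\cup\{j\}}(\theta(s_0),e)\ge c_1\gamma$, so
\[
|\langle(g_j-g_i)(\theta(s_0)),e\rangle|\ge c_1\gamma/2.
\]
This scalar product therefore has a constant sign on the segment.
If it is negative, apply~\eqref{eq:pair} to the times $(t_-,t)$.
If it is positive, apply it to $(t,t_+)$.
In both cases we take $s'=s_0$ and use $w_i(t_\pm)\ge e^{-a}$ and~\eqref{eq:cone}, and we obtain
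\[
\log w_j(t)\le a-\frac{c_1\gamma}{8L}\,\frac{rD(t)}\eps.
\]
By~\eqref{eq:common} and $\|v\|\le2r/\mu$, the function $\log w_j$ is $4Lr/(\mu\eps)$-Lipschitz on $J$.
So, for $c_4$ small enough and $t'\in J$ with $|t'-t|\le c_4D(t)$,
\[
\log w_j(t')\le a-\frac{c_1\gamma}{16L}\,\frac{rD(t)}\eps\le a\Big(1-\frac{c_1\gamma C_2}4\Big).
\]
Since $a\ge1$, this is at most $\log(c_2/n)$ once $C_2$ is large enough.

\emph{Step 3: summation.}
The points of $E$ with $D(t)<C_2\lambda$ have measure at most $C\lambda$.
For $u=2^jC_2\lambda\le1$ with $j\ge0$, those with $u\le D(t)\le2u$ are covered by at most $C$ subintervals of $J$ of length at most $c_4u$, each containing such a point.
These subintervals are clean by Step~2, and each contributes at most $C\sqrt\lambda$ by Step~1.
There are at most $C\log(1/\delta)$ values of $u$, because $\lambda\ge\delta$.
This proves~\eqref{eq:claim}.

By~\eqref{eq:tail}, \eqref{eq:layer} and~\eqref{eq:claim}, every window satisfies
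\begin{equation}
\label{eq:windowtail}
\int_J\tau_{2p-1}(w)\le C\sqrt{\delta/r}\,\log(1/\delta).
\end{equation}
Hence $\int_Jf^2\tau_{2p-1}(w)\le Cr\sqrt\delta\log(1/\delta)$, and Lemma~\ref{lem:sum} with $q=f$ proves (b).

\paragraph{Part (c).}
Let $\theta^\dagger$ minimize $F$.
As $\min h>\min F$, the convex hull of the $g_i(\theta^\dagger)$ does not contain $0$.
So there are a unit vector $e$ and $c,d_0>0$ such that $\langle g_i,e\rangle\ge c$, for all $i$, on the ball of radius $2d_0$ around $\theta^\dagger$.
Suppose that $\theta(s)$ and $\theta(s')$ are within $d\le d_0$ of $\theta^\dagger$, with $0<s'-s\le d_0/L$.
The path between them stays in that ball, so $c(s'-s)\le2d$.
Strong convexity of $F$ gives $\|\theta-\theta^\dagger\|\le Cf$.
Therefore
\begin{equation}
\label{eq:sublevel}
|\{s\in\T\cap[t,t+2]:f(s)\le u\}|\le Cu\qquad\text{for all }u\ge\delta.
\end{equation}

Use the pieces of Lemma~\ref{lem:sum} with $q=f$, and let $u_0=\delta^{1/3}/\kappa$.
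On the pieces with $f(s_j)\le u_0$ we have $f\le2u_0$, so their total measure is at most $Cu_0$.
Now let $u=2^lu_0$ with $l\ge0$.
A piece with $u<f(s_j)\le2u$ lies in the window at $s_j$, has measure at least $\kappa u$, and satisfies $f\le4u$.
By~\eqref{eq:sublevel} there are at most $C$ such pieces.
Summing~\eqref{eq:windowtail} over $l$ gives
\[
\int_t^{t+1}\tau_{2p-1}(w)\le Cu_0+C\sqrt{\delta/u_0}\,\log(1/\delta)\le C\delta^{1/3}\log(1/\delta).
\]

Finally, $\|\nabla G(\theta,w)-\nabla G(\theta,\hat w)\|\le L\|w-\hat w\|_1=2L\tau_{2p-1}(w)$.
The gradient flow of $G(\cdot,\hat w)$ contracts at rate $\mu$, and a gradient step contracts on $K$ by the factor $1-\rho\mu$.
In both settings,
\[
\|\theta(t)-\hat\theta(t)\|\le2L\int_0^te^{-\mu(t-s-\rho)}\,\tau_{2p-1}(w(s))\,ds.
\]
Splitting this integral into unit intervals finishes the proof.
\qed

\subsection{Proof of Theorem~\ref{thm:random}}
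Let $\zeta=B^{-28}$ and $\tilde g_i=(g_i,-1)\in\R^{p+1}$.
A \emph{configuration} is a point $\theta\in K$ together with distinct points $z_1,\dots,z_N\in\R^{p+1}$.
Sample $i$ is \emph{$s$-tied} in it if $|\langle\tilde g_i(\theta),z_l-z_{l'}\rangle|\le s\|z_l-z_{l'}\|_\infty$ for some $l\neq l'$.

\begin{lemma}
\label{lem:ties}
With probability at least $1-\zeta$, every configuration with $2\le N\le n$ has at most $24pN$ samples that are $\zeta$-tied.
\end{lemma}
\begin{proof}
Fix $N$.
On $\R^{N(p+1)}$, consider the linear forms $(z_l-z_{l'})_j-q\zeta(z_l-z_{l'})_{j'}$, for $l<l'$, $j,j'\le p+1$ and integers $|q|\le1/\zeta$.
There are $M\le6B^4/\zeta$ of them.
A family of $M$ linear forms on $\R^d$ has at most $(2M+1)^d$ sign patterns, as follows from the usual recursion $\phi(M,d)\le\phi(M-1,d)+2\phi(M-1,d-1)$ for their maximal number.
The sign pattern determines, for each difference $z_l-z_{l'}$, a coordinate of largest modulus, its sign, and the ratios of the other coordinates to it up to $\zeta$.
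So it determines $(z_l-z_{l'})/\|z_l-z_{l'}\|_\infty$ up to $\zeta$ in the sup norm.

Choose one tuple of distinct points for each pattern that admits one, and a $\zeta$-net of $K$ with at most $(3B/\zeta)^p$ points.
This gives at most $\zeta^{-2p-2N(p+1)}\le\zeta^{-5pN}$ deterministic configurations.
Every configuration has a representative among them in which its $\zeta$-tied samples are $4B^2\zeta$-tied, because $1+(\sqrt pL+1)+\sqrt pL\le4B^2$.

Fix a representative and one of its normalized differences $(u,y)\in\R^p\times\R$.
The event $|\langle g_i(\theta),u\rangle-y|\le4B^2\zeta$ requires $\|u\|\ge1/(2B)$, since either $\|u\|_\infty=1$ or $|y|=1$.
By~\eqref{eq:smallball} it has probability at most $B\sqrt{8B^3\zeta}\le B^4\sqrt\zeta$.
Each sample is thus $4B^2\zeta$-tied with probability at most $B^6\sqrt\zeta$.
By independence, $24pN$ or more samples are tied with probability at most $(B^7\sqrt\zeta)^{24pN}=\zeta^{6pN}$.
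The total failure probability is at most $\sum_{N\ge2}\zeta^{pN}\le\zeta$.
\end{proof}

\begin{lemma}
\label{lem:sets}
Let $A_1,\dots,A_n\subset\{1,\dots,n\}$.
Assume that, for every choice of $N\ge2$ of these sets, at most $QN$ points belong to two or more of the chosen sets.
Then $\sum_l|A_l|\le n+Qn(1+\log n)$.
\end{lemma}
\begin{proof}
Let $d_i$ be the number of sets that contain $i$.
Keep each set independently with probability $q$, and let $N$ be the number kept.
Since $N\mathbf{1}_{N\ge2}\le\min(N,N(N-1))$, taking expectations gives
\[
\sum_i\mathbb{P}(\mathrm{Bin}(d_i,q)\ge2)\le Q\min(qn,q^2n^2).
\]
Divide by $q^2$ and integrate over $(0,1)$.
The right side gives $Qn(1+\log n)$.
For $d\ge1$, the function $\mathbb{P}(\mathrm{Bin}(d,q)\ge2)/q^2$ is the derivative of $((1-q)^d-1)/q$, so its integral is $d-1$.
Thus $\sum_i(d_i-1)\le Qn(1+\log n)$.
\end{proof}

We work on the event of Lemma~\ref{lem:ties}, with windows defined by $\kappa=\zeta/(BC_1L)$.
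Let $m(t)$ be the $(k+1)$-th largest weight; there is nothing to prove if $k\ge n$.
For an integer $a\ge1$, let $E'=\{t\in J:m(t)\ge e^{-a}\}$, and let $\lambda$ be as before.

Suppose that $E'$ contains times $t_1<\dots<t_n$ with gaps at least $B\lambda/\zeta$.
Set
\[
A_l=\{i:w_i(t_l)\ge e^{-a}\},\qquad z_l=\Big(\int_{s_0}^{t_l}v,\ b(t_l)\Big).
\]
For $l<l'$, the vector $V=V_{t_lt_{l'}}$ has norm at least $2a\eps B/\zeta$ by~\eqref{eq:cone}.
In particular the $z_l$ are distinct.
If $i\in A_l\cap A_{l'}$, then~\eqref{eq:single} gives
\[
|\langle\tilde g_i(\theta(s_0)),z_{l'}-z_l\rangle|\le a\eps+\tfrac12C_1\kappa L\|V\|\le\frac\zeta B\|V\|\le\zeta\|z_{l'}-z_l\|_\infty.
\]
So Lemma~\ref{lem:sets} applies with $Q=24p$, and some $A_l$ has at most $25p(1+\log n)$ elements.
This contradicts $|A_l|\ge k+1$.

Hence $E'$ is covered by $n$ intervals of length $B\lambda/\zeta$, and $|E'|\le2nB\lambda/\zeta$.
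Since $\tau_k(w)\le nm$, inequality~\eqref{eq:layer} gives $\int_Jf^2\tau_k(w)\le B^{C}\delta r$ with $C$ universal.
We conclude by Lemma~\ref{lem:sum} with $q=f$ and $X_1=L$, as $1/\kappa$ is at most a fixed power of $B$.
\qed

\subsection{Proof of Theorem~\ref{thm:limit}}
The pairs $(\theta,S)$ are uniformly Lipschitz on $\T$, so the Arzel\`a--Ascoli theorem gives the convergent subsequence.
Push the measure of $\T$ forward by $t\mapsto(t,w(t))$.
Along a further subsequence, these measures converge vaguely on $[0,\infty)\times\Delta_n$.
The limit has Lebesgue measure as first marginal, so it disintegrates as $dt\otimes\pi_t$.
The integrands in~\eqref{eq:common} are continuous in $(\theta,w)$ and $\theta$ converges locally uniformly, so we may pass to the limit.
This gives~\eqref{eq:limit}.
If $S_i(t)<\max_jS_j(t)$ in the limit, then~\eqref{eq:common} shows that $w_i\to0$ uniformly near $t$.
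This gives the support of $\pi_t$.

For the last claim, recall that a Lipschitz function has zero derivative almost everywhere on each of its level sets.
Fix $A$ with $|A|=2p$, and let $T_A$ be the set of times with $A\subset A(t)$ and $\nabla F(\theta(t))\ne0$.
On $T_A$, the vector $\bar v=\int v(\theta,w)\,d\pi_t(w)$ is not zero, because $\langle\bar v,\nabla F\rangle\ge\|\nabla F\|^2/L$.
For almost every $t\in T_A$, the numbers $\dot S_i=\langle g_i(\theta),\bar v\rangle$ agree for $i\in A(t)$.
General position then implies that $A(t)=A$, that $\theta(t)\in Z_A$, and that their common value is not zero.
Thus $\langle\dot\theta,\bar v\rangle\ne0$.
But $Z_A$ is finite, so $\dot\theta=0$ almost everywhere on $\{t:\theta(t)\in Z_A\}$.
Hence $T_A$ is a null set.
\qed

\subsection{Proof of Theorem~\ref{thm:sharp}}
\paragraph{A reference problem.}
Let $m=p-1$ and $l=2m+1$.
We define $m\times m$ matrices $\Sigma,H,D$.
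If $p$ is even, all three are the identity.
If $p$ is odd, they are block diagonal, with $m/2$ copies of
\[
\begin{pmatrix}2&-1\\-1&1\end{pmatrix},\qquad
\begin{pmatrix}1&-2\\-2&5\end{pmatrix},\qquad
\begin{pmatrix}-1&0\\0&-9\end{pmatrix}
\]
respectively.
In that case the blocks of $N:=\Sigma H^{-1}D$ equal $\big(\begin{smallmatrix}-8&-27\\3&9\end{smallmatrix}\big)$, with trace $1$ and determinant $9$.
So the eigenvalues of $N$ have positive real parts.
Let $W$ be a small positive diagonal matrix such that the ratios $W_{jj}/D_{jj}$ are distinct.

The vectors of $\R^l$ with zero sum form a space of dimension $2m$.
We can therefore choose $\xi_i,\chi_i\in\R^m$, for $i\le l$, with $\sum_i\xi_i=\sum_i\chi_i=0$ and
\[
\frac1l\sum_i\xi_i\xi_i^T=\Sigma,\qquad\frac1l\sum_i\chi_i\chi_i^T=W,\qquad\sum_i\xi_i\chi_i^T=0.
\]
Set $q_i=D\xi_i+\chi_i$, write $\theta=(\vartheta,\theta_p)$, and let $e_p$ be the last basis vector.
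Define
\[
\ell_i(\theta)=\langle\xi_i,\vartheta\rangle+\frac12\theta^T\begin{pmatrix}H&q_i\\q_i^T&b_0\end{pmatrix}\theta\quad(i\le l),\qquad
F(\theta)=b_0\theta_p+\frac\nu2\|\theta\|^2,
\]
and $\ell_i(\theta)=\frac12\|\theta-e_p\|^2$ for $i>l$.
We take $b_0$ large enough for the $\ell_i$ to be strongly convex.
We then take $\nu>0$ small.
The minimizer $-(b_0/\nu)e_p$ of $F$ lies outside $K$, so $\min h>\min F$, and this persists under perturbation.

Let $\theta=0$ and let $w$ be uniform on the first $l$ samples.
Then $\nabla G=0$, $\nabla^2_{\theta\theta}G=\diag(H,b_0)$ and $v=e_p$.
Moreover $\langle g_i,v\rangle$ equals $0$ for $i\le l$ and $-1$ for $i>l$.
This point is stationary.
The face spanned by the first $l$ samples is invariant, and the eigenvalues transverse to it equal $-1/\eps$.
Their sign persists under perturbation, so we restrict the flow to this face.

\paragraph{Linearization and persistence.}
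A weight perturbation $\omega$ with zero sum has coordinates $y=\sum_i\omega_i\xi_i$ and $z=\sum_i\omega_i\chi_i$.
To first order, the first $m$ entries of $v$ are $v'=H^{-1}(\nu\vartheta-Dy-z)$, and
\[
\dot\vartheta=-H\vartheta-y,\qquad \dot\theta_p=-b_0\theta_p,\qquad
\eps\dot\omega_i=\tfrac1l\big(\langle q_i,\vartheta\rangle+\langle\xi_i,v'\rangle\big).
\]
Thus $\eps\dot y=\Sigma(D\vartheta+v')$ and $\eps\dot z=W\vartheta$.
With $u=y+D^{-1}z$, we get
\begin{equation}
\label{eq:linear}
\dot\vartheta=-H\vartheta-u+D^{-1}z,\quad
\eps\dot u=-Nu+(\Sigma D+\nu\Sigma H^{-1}+D^{-1}W)\vartheta,\quad
\eps\dot z=W\vartheta.
\end{equation}
The Jacobian is invertible: a vector in its kernel has $\theta_p=0$ and $\vartheta=0$, then $u=0$, then $z=0$.
Stationary points do not depend on $\eps$.
By the implicit function theorem, all nearby problems have a nearby stationary point.
As $1/l>1/(2p)$, this proves the first claim.

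\paragraph{Stability for odd $p$.}
At the stationary point of a nearby problem, the numbers $\langle g_i,v\rangle$ agree for $i\le l$.
Their common value is $0$, because $\sum_iw_ig_i=0$.
These $g_i$ therefore span a space of dimension at most $m$, and the derivative in $w$ of the weight field has rank at most $m$.
At the reference problem this derivative is $\diag(-N,0)/\eps$.
So nearby it has rank exactly $m$, and its range and kernel are complementary and vary continuously.
In coordinates adapted to them, the linearization is
\[
\dot x=A_1x+A_2u+A_3z,\qquad\eps\dot u=-N'u+A_4x,\qquad\eps\dot z=A_5x.
\]
Here $x$ is the perturbation of $\theta$, and the matrices are independent of $\eps$ and close to their reference values.

Let $\tilde u=u-N'^{-1}A_4x$, $X=(x,\sqrt\eps z)$ and $\tilde A=A_1+A_2N'^{-1}A_4$.
Then
\[
\dot X=(\eps^{-1/2}M_0+M_1)X+O(\|\tilde u\|),\qquad
\dot{\tilde u}=-\eps^{-1}N'\tilde u+O(\eps^{-1/2}\|X\|+\|\tilde u\|),
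\]
where $M_0=\big(\begin{smallmatrix}0&A_3\\A_5&0\end{smallmatrix}\big)$ and $M_1=\diag(\tilde A,0)$.
The characteristic polynomial of $M_0$ is $s\det(s^2I-A_5A_3)$.
At the reference problem, $A_5A_3=WD^{-1}$ has distinct negative eigenvalues, which is an open condition on real matrices.
So the eigenvalues $s_j$ of $M_0$ are simple and lie on the imaginary axis.
If $\Pi_j$ are its spectral projectors, the eigenvalues of $\eps^{-1/2}M_0+M_1$ are
\[
\eps^{-1/2}s_j+\mathrm{tr}(\Pi_jM_1)+O(\sqrt\eps),
\]
and its eigenvectors converge to those of $M_0$.

At the reference problem, the trace equals $-b_0$ for $s_j=0$, and $\frac12\tilde A_{ii}$ for the two eigenvalues attached to coordinate $i\le m$.
By~\eqref{eq:linear}, the upper $m\times m$ block of $\tilde A$ is $-H-D^{-1}HD+O(\nu+\|W\|)$, with a constant independent of $b_0$.
Hence $\frac12\tilde A_{ii}=-H_{ii}+O(\nu+\|W\|)<0$ for $W$ and $\nu$ small enough.
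The traces keep negative real parts for nearby problems.

For small $\eps$, diagonalization therefore gives a quadratic form $Q_\eps(X)\asymp\|X\|^2$ with
\[
\dot Q_\eps\le-c\|X\|^2+C\|X\|\|\tilde u\|.
\]
A quadratic Lyapunov function $Q(\tilde u)$ for $-N'$ satisfies
\[
\dot Q\le-c\eps^{-1}\|\tilde u\|^2+C\eps^{-1/2}\|X\|\|\tilde u\|.
\]
The derivative of $Q_\eps+\sqrt\eps\,Q$ is then at most $-c\|X\|^2-c\eps^{-1/2}\|\tilde u\|^2+C\|X\|\|\tilde u\|$, which is negative definite for small $\eps$.
The linearization is exponentially stable, and so is the stationary point.
\qed

\subsection{Proof of Theorem~\ref{thm:mean}}
Let $u(t)=-\int_0^t\theta$ and $\Lambda(z)=\log\sum_iw_i^0e^{\langle x_i,z\rangle}$.
By~\eqref{eq:common}, $w_i\propto w_i^0e^{\langle x_i,u\rangle/\eps}$, and the flow becomes
\[
\ddot u+\dot u+\nabla\Lambda(u/\eps)=0,\qquad u(0)=0,\quad\dot u(0)=-\theta^0.
\]
Since $0$ is interior to the convex hull of the $x_i$, the function $\Lambda$ is strictly convex and $U(z):=\Lambda(z)-\min\Lambda+1\asymp1+\|z\|$.
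The energy $\mathcal E=\frac12\|\dot u\|^2+\eps U(u/\eps)$ satisfies
\[
\dot{\mathcal E}=-\|\dot u\|^2,\qquad \eps\le\mathcal E\le\mathcal E(0)\asymp1,\qquad\|u\|\le C\mathcal E.
\]

\paragraph{Decay of the energy.}
We prove that
\begin{equation}
\label{eq:energy}
\mathcal E(t)\asymp e^{-2t/3}+\eps\qquad\text{for all }t\ge0.
\end{equation}
Let $Y=\langle u,\dot u\rangle+\frac12\|u\|^2$.
Then $|Y|\le C\mathcal E^{3/2}$ and $\dot Y=\|\dot u\|^2-\langle u,\nabla\Lambda(u/\eps)\rangle$.
At $z=u/\eps$ we have $\langle z,\nabla\Lambda(z)\rangle-\Lambda(z)=\mathrm{KL}(w\|w^0)$, which is bounded.
So $\langle u,\nabla\Lambda(u/\eps)\rangle=\mathcal E-\frac12\|\dot u\|^2+O(\eps)$, and
\[
\tfrac32\dot{\mathcal E}+\mathcal E+\dot Y=O(\eps).
\]
Divide by $\mathcal E$ and integrate.
Integration by parts bounds $|\int_s^t\dot Y/\mathcal E|$ by $C+C\int_s^t|\dot{\mathcal E}|\mathcal E^{-1/2}\le C$.
Hence there is $C_*\ge1$ such that, for all $s<t$,
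\begin{equation}
\label{eq:virial}
\Big|\frac32\log\frac{\mathcal E(t)}{\mathcal E(s)}+t-s\Big|\le C_*+C_*\int_s^t\frac\eps{\mathcal E}.
\end{equation}
For small $\eps$ we have $\mathcal E(0)>2C_*\eps$.
Let $T\le\infty$ be the first time at which $\mathcal E=2C_*\eps$.
For $s<t\le T$, the last term of~\eqref{eq:virial} is at most $(t-s)/2$, so $\mathcal E(s)\ge c\,\mathcal E(t)e^{(t-s)/3}$.
It follows that $\int_0^t\eps/\mathcal E\le C$.
Using~\eqref{eq:virial} again, $\mathcal E(t)\asymp e^{-2t/3}$ up to time $T$.
In particular $T=t_\eps+O(1)$.
After $T$ we have $\eps\le\mathcal E\le2C_*\eps$, which proves~\eqref{eq:energy}.

\paragraph{Claim (i).}
Any $p+1$ of the $x_i$ have width at least $c$ in every direction.
So the $(p+1)$-th largest of the $\langle x_i,u\rangle$ is at least $c\|u\|$ below the largest, and $\tau_p(w)\le Ce^{-c\|u\|/\eps}$.
Let $\mathcal E_0=\mathcal E(t)$.
By~\eqref{eq:energy}, it suffices to show that $\int_t^{t+1}e^{-c\|u\|/\eps}\le C\eps/\mathcal E_0$.
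We may assume $\eps\le c'\mathcal E_0$ for a small constant $c'$, since otherwise this is trivial.

On $[t,t+1]$ we have $e^{-2}\mathcal E_0\le\mathcal E\le\mathcal E_0$ and $\|\ddot u\|\le C$.
Cut this interval into at most $C/\sqrt{\mathcal E_0}$ intervals $I$ of length at most $c'\sqrt{\mathcal E_0}$.
If $\|u\|\ge c'\mathcal E_0$ throughout $I$, the integrand is at most $C\eps/\mathcal E_0$ on $I$.
Otherwise, for $c'$ small enough, some $s\in I$ has $\eps U(u(s)/\eps)\le\mathcal E(s)/2$, and thus $\|\dot u(s)\|\ge\sqrt{\mathcal E(s)}$.
Again for $c'$ small enough, the component of $u$ along $\dot u(s)$ then increases at speed at least $c\sqrt{\mathcal E_0}$ on all of $I$.
The integral over $I$ is therefore at most $C\eps/\sqrt{\mathcal E_0}$.
Summing over the intervals proves (i).

\paragraph{Claims (ii) and (iii).}
For $t\ge t_\eps$, \eqref{eq:energy} gives $\|u\|/\eps\le C$, which proves (ii).
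The energy is coercive, and the only trajectory contained in $\{\dot u=0\}$ is $u=\eps z^*$, with $z^*=\arg\min\Lambda$.
By LaSalle's principle, $(u,\dot u)\to(\eps z^*,0)$.
So $\theta\to0$ and $w\to w^\infty$, where $w_i^\infty\propto w_i^0e^{\langle x_i,z^*\rangle}$ and $\sum_iw_i^\infty x_i=\nabla\Lambda(z^*)=0$.
Every $w\in\Delta_n$ with $\sum_iw_ix_i=0$ satisfies $\mathrm{KL}(w\|w^0)=\mathrm{KL}(w\|w^\infty)-\Lambda(z^*)$, which proves (iii).
\qed

\end{document}
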